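# How Continuous Are Derived Learning Tasks? A Sharp Hölder Law and a Threshold at Sard's Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a data-generating process be given by $L=T(X,R)\in\mathbb R^d$, where the noise $R\in\mathbb R^k$ is independent of the input $X$. Durvasula (2022) showed that if $T$ is continuous in the input and the conditional densities of $L$ are bounded, then every derived learning task $x\mapsto \mathrm E[f(L)\mid X=x]$ with bounded $f$ is continuous. We ask how much of the smoothness of $T$ these tasks inherit, with no assumption on the rank of its Jacobian. The answer depends on the exponent $m=k-d+1$ of Sard's theorem. If $T$ has $s>m$ bounded derivatives and the noise is smooth, all derived tasks are Hölder of every order below $1-m/s$. The endpoint holds for bounded noise. This exponent is sharp for all $k\ge d$, already for Gaussian noise, and even an infinitely smooth $T$ can produce a nowhere differentiable task. If $s<m$, the conditional law can be discontinuous in total variation, and no fixed network architecture need approximate all derived tasks.

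## 1. Introduction

Universal Approximation Theorems (Cybenko, 1989) apply to every continuous function on a compact set. To bound the size of the approximating network, one also needs a modulus of continuity.

Durvasula (2022) explains the continuity of learning tasks through the process that generates the data. That process is written as a deterministic map $T$, which we call the *generator*, acting on the input and on independent noise. The factorization is *continuous-regular* if $T(x,R)$ is continuous in probability as a function of $x$ and has uniformly bounded densities. Every bounded transformation of the data, however irregular, then has a continuous conditional expectation. Lipschitz continuity and differentiability are left open there.

We keep the density bound as the only nondegeneracy assumption, and ask what is gained from each additional derivative of the generator. Consider $L=X+F(R)$, where $R$ is a standard Gaussian vector in $\mathbb R^k$, the real function $F$ has ten bounded derivatives, and $F(R)$ has a bounded density. These hypotheses look the same for every $k$, but their consequences differ. For $k=1$, all derived tasks are Hölder of every order below $0.9$. For $k=9$, the guarantee drops to $0.1$. Neither number can be improved. For $k=10$, a derived task may fail to be Hölder of any order at any point.

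The table gives the general picture for Gaussian noise and bounded conditional densities, with $m=k-d+1$.

| Smoothness of $T$ | Derived tasks with $\lvert f\rvert\le 1$ |
|---|---|
| $s<m$ | continuous, but not necessarily equicontinuous |
| $m$ continuous derivatives | equicontinuous, but not necessarily Hölder |
| $m<s<\infty$ | Hölder of every order below $1-m/s$, and in general of no order above it |
| $s=\infty$ | Hölder of every order below $1$, but possibly nowhere differentiable |

The first row contradicts an intermediate claim of Durvasula (2022), that continuous-regularity implies continuity in total variation. The main theorem of that paper remains true, and we give a short proof of its continuous case.

Section 2 fixes the setting and Section 3 discusses earlier work. In Section 4, we bound the total variation distance between the laws of two smooth generators. In Section 5, we deduce the Hölder law and prove that it is sharp. Section 6 gives consequences for densities and for neural networks.

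## 2. Preliminaries

Let $K=[0,1]^p$, let $k\ge d\ge1$, and put $m=k-d+1$. The noise $R$ is independent of $X$ and has a density $\varphi$ on $\Gamma$, which is either $[0,1]^k$ or $\mathbb R^k$. We call the noise *smooth* if $\varphi\in C^\infty([0,1]^k)$ in the first case, and if $\varphi$ is a Schwartz function in the second. Uniform and Gaussian noise are both smooth.

For $T:K\times\Gamma\to\mathbb R^d$, write $T_x=T(x,\cdot)$. The image of $\varphi(r)\,dr$ under a map $F$ is denoted by $F_*\varphi$. The conditional law of $L$ and the task derived from a bounded Borel function $f$ are
$$\nu_x=(T_x)_*\varphi,\qquad g_f(x)=\int f\,d\nu_x .$$
We use the total variation norm $\|\nu\|=\sup_{|f|\le1}\int f\,d\nu$. Thus $x\mapsto\nu_x$ is continuous in total variation exactly when the family $\{g_f:|f|\le1\}$ is equicontinuous. Lebesgue measure on $\mathbb R^d$ is $\lambda^d$. We also write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat\mu(\xi)=\int e(\xi y)\,d\mu(y)$.

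For $s>0$, let $\underline s$ be the largest integer smaller than $s$. The norm $\|F\|_{C^s}$ adds the suprema of the derivatives of order at most $\underline s$ to the $(s-\underline s)$-Hölder constants of the derivatives of order $\underline s$. Omitting the supremum of $F$ itself gives the seminorm $[F]_s$. We use the standard interpolation inequality
$$\|F\|_{C^s}\le C\|F\|_\infty^{1-s/t}\|F\|_{C^t}^{s/t},\qquad 0<s<t, \tag{1}$$
on cubes, half-lines and $\mathbb R^k$. Constants $C,c>0$ may change from line to line.

**Definition 1 (Spread Measure).** For $0<\theta\le1$, a measure $\nu$ on $\mathbb R^d$ is *$(\theta,D)$-spread* if $\nu(E)\le D\lambda^d(E)^\theta$ for all Borel sets $E$.

The case $\theta=1$ is the density bound in continuous-regularity. A density in $L^q$ is spread with $\theta=1-1/q$.

**Definition 2 ($(s,\theta)$-Regular Generator).** The generator $T$ is *$(s,\theta)$-regular* if there are $A,D<\infty$ such that for all $x,x'\in K$:

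1. $\nu_x$ is $(\theta,D)$-spread;
2. $[T_x]_s\le A$;
3. $\|T_x-T_{x'}\|_\infty\le A|x-x'|$.

It is *$(\infty,\theta)$-regular* if this holds for every finite $s\ge1$.

An $(s,1)$-regular generator gives a continuous-regular factorization.

We need some facts from tame geometry. *Definable* means definable in the structure $\mathbb R_{\mathrm{an},\exp}$. Definable sets include the semialgebraic sets and are closed under first-order definitions.

**Theorem 3 (Known Results).**

(a) *The volume of the members of a semialgebraic family of bounded sets is a definable function of the parameters* (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011, Theorem 1.3).

(b) *The boundary of a definable subset of $\mathbb R^d$ is Lebesgue null. The members of a definable family have a uniformly bounded number of connected components* (van den Dries and Miller, 1994; van den Dries, 1998).

## 3. Related Work

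For Markov kernels, continuity of all derived tasks is known as the strong Feller property, and continuity in total variation as the ultra Feller property. Davydov (1995) and Aleksandrova, Bogachev and Pilipenko (1999) proved that image measures converge in total variation when the maps converge together with their derivatives and the limit is nondegenerate almost everywhere. These results give no rate.

Rates for general smooth maps have been obtained by integration by parts, under assumptions on the Jacobian (Bally, Caramellino and Poly, 2019). The strongest such result that we know is due to Kosov and Zhukova (2026a). For Gaussian noise, they assume
$$\Pr[\det(DF\,DF^{\mathsf T})\le\varepsilon]\le a\varepsilon^\varkappa$$
and obtain exponents approaching $\varkappa$. Their bounds do not depend on $k$, whereas ours must. Under our hypotheses, however, their theorem cannot guarantee an exponent above $1/2$. The Gaussian distribution function $F$ produces a uniform law and admits no $\varkappa>1/2$. Our exponent tends to $1$ with the smoothness and is optimal for each $s$.

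More is known for algebraic and analytic maps. For scalar analytic maps, integrability of the image density and Fourier decay are both tied to the log canonical threshold (Glazer, Hendel and Sodin, 2022). Basu, Guo, Zhang and Zorin-Kranich (2021) bound oscillatory integrals with semialgebraic phase by the measures of sublevel sets. Our use of Theorem 3(a) follows their idea. For polynomial maps, Kosov and Zhukova (2026b) prove both a spread estimate and Besov regularity, and point out that these are distinct problems when $d>1$. We show that for arbitrary $C^s$ maps the first implies the second, and we determine the loss in the exponent.

Two further ideas are borrowed. Reducing a finitely smooth map to its Taylor polynomials on small cubes is the method of Yomdin's (1983) quantitative Sard theorem. Our examples descend from the counterexamples to Sard's theorem of Whitney (1935) and Grinberg (1985); the latter adds functions of one variable whose critical values form Cantor sets. Alberti, Bianchini and Crippa (2013) and Dribas, Golovnev and Gusev (2025) give planar examples in which the critical set contributes an absolutely continuous part to the image measure. We need more than this: the entire image density must stay bounded while it oscillates at a prescribed frequency.

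## 4. A Stability Bound for Smooth Generators

Two nearby maps can have very different laws only if the set that best distinguishes those laws has a large boundary. For polynomial maps this boundary is small, however degenerate the maps are.

**Lemma 4.** *Let $Q\subset\mathbb R^k$ be a cube, and let $P,P':\mathbb R^k\to\mathbb R^d$ and $\psi:\mathbb R^k\to\mathbb R$ be polynomials of degree at most $N$. There is a closed set $\Sigma\subset\mathbb R^d$ such that*
$$\|P_*(\psi_+1_Q)-P'_*(\psi_+1_Q)\|\le2\int_Q\psi_+\,1\{\operatorname{dist}(P,\Sigma)\le|P-P'|\}\,dr \tag{2}$$
*and, for every ball $B$ of radius $\ell$ and every $\delta\ge0$,*
$$\lambda^d\{y\in B:\operatorname{dist}(y,\Sigma)\le\delta\}\le C(k,d,N)\,\delta\,\ell^{d-1}. \tag{3}$$

The proof is in Appendix A. We apply the lemma on many small cubes and use the spread condition once, on the union of the exceptional sets.

For the rest of this section, fix $s>m$ and $0<\theta\le1$, and put
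$$\beta=\theta(s-m),\qquad \alpha=\theta\Big(1-\frac ms\Big).$$
Let $\varphi\ge0$ be a function on $[0,1]^k$ with $\|\varphi\|_{C^\beta}\le A$. Call $F:[0,1]^k\to\mathbb R^d$ *admissible* if $[F]_s\le A$ and $F_*\varphi$ is $(\theta,D)$-spread. Constants in this section depend only on $k,d,s,\theta,A,D$. Let $\mathcal Q_j$ be the partition of $[0,1]^k$ into cubes of side $2^{-j}$.

**Proposition 5.** *Let $F$ be admissible and let $\rho=2^{-j}$. Suppose that $P$ and $P'$ are polynomial maps of degree less than $s$ on each $Q\in\mathcal Q_j$, and put $\delta_Q=\sup_Q(|P-F|+|P'-F|)$. Then*
$$\|P_*\varphi-P'_*\varphi\|\le C\rho^\beta+C\Big(\rho^{d-1}\sum_{Q\in\mathcal Q_j}\delta_Q\Big)^\theta .$$

**Proof.** On each $Q$, subtract a suitable multiple of $\rho^\beta$ from the Taylor polynomial of $\varphi$. This gives a polynomial $\psi_Q$ of degree less than $\beta$ with
$$0\le\varphi-(\psi_Q)_+\le C\rho^\beta\quad\text{on }Q.$$
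Replacing $\varphi$ by $\sum_Q(\psi_Q)_+1_Q$ changes each of the two image measures by at most $C\rho^\beta$.

Let $\Sigma_Q$ be the set given by Lemma 4. Since $F$ is Lipschitz, $F(Q)$ lies in a ball $B_Q$ of radius $C\rho$. Put
$$E_Q=\{y\in B_Q:\operatorname{dist}(y,\Sigma_Q)\le2\delta_Q\},\qquad E=\bigcup_QE_Q.$$
By (3), $\lambda^d(E)\le C\rho^{d-1}\sum_Q\delta_Q$. If $r\in Q$ and $\operatorname{dist}(P(r),\Sigma_Q)\le|P(r)-P'(r)|$, then $F(r)\in E_Q$. Summing (2) over the cubes therefore gives
$$\|P_*\varphi-P'_*\varphi\|\le C\rho^\beta+2\int\varphi\,1\{F\in E\}\,dr\le C\rho^\beta+2D\lambda^d(E)^\theta.\qquad\blacksquare$$

The proposition does not require the approximants $P$ and $P'$ to have densities. We may therefore sum it over scales.

**Theorem 6.** *If $F$ and $G$ are admissible, then*
$$\|F_*\varphi-G_*\varphi\|\le C\,\|F-G\|_{L^1([0,1]^k)}^{\alpha}.$$

**Proof.** On each cube of $\mathcal Q_j$, let $F_j$ be the Taylor polynomial of $F$ of degree $\underline s$ at the center. Then $|F-F_j|\le C2^{-js}$. Apply Proposition 5 on $\mathcal Q_{j+1}$ to the pair $F_j,F_{j+1}$. There are $\rho^{-k}$ cubes, so $\rho^{d-1}\sum_Q\delta_Q\le C\rho^{s-m}$, and
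$$\|(F_j)_*\varphi-(F_{j+1})_*\varphi\|\le C2^{-j\beta}.$$
The measures $(F_j)_*\varphi$ thus converge in total variation. They converge weakly to $F_*\varphi$, so
$$\|(F_j)_*\varphi-F_*\varphi\|\le C2^{-j\beta}. \tag{4}$$
The same holds for $G$ and its approximants $G_j$.

Let $\varepsilon=\|F-G\|_{L^1}$. We may assume $0<\varepsilon<1$. Choose $\rho=2^{-j}$ with $\rho\le\varepsilon^{1/s}<2\rho$. All norms on polynomials of bounded degree are equivalent, so for $Q\in\mathcal Q_j$,
$$\sup_Q|F_j-G_j|\le C\rho^{-k}\int_Q|F_j-G_j|\le C\rho^{-k}\int_Q|F-G|+C\rho^s.$$
For the pair $F_j,G_j$ we therefore have
$$\rho^{d-1}\sum_Q\delta_Q\le C\rho^{-m}(\varepsilon+\rho^s)\le C\rho^{s-m}.$$
Proposition 5 and (4) now give $\|F_*\varphi-G_*\varphi\|\le C\rho^\beta\le C\varepsilon^\alpha$. $\blacksquare$

## 5. Hölder Regularity and Its Limits

We first translate Theorem 6 into a guarantee for learning tasks.

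**Theorem 7.** *Let the noise be smooth and let $T$ be $(s,\theta)$-regular with $m<s<\infty$. For every $0<\alpha'<\alpha=\theta(1-m/s)$, there is a constant $C$ such that*
$$|g_f(x)-g_f(x')|\le C\|f\|_\infty|x-x'|^{\alpha'}$$
*for all bounded Borel $f$ and all $x,x'\in K$. If the noise is bounded, one may take $\alpha'=\alpha$.*

**Proof.** We may assume that $\delta=|x-x'|$ lies in $(0,1)$. Restricting the noise to a cube preserves the spread condition. Apply Theorem 6 on each unit lattice cube contained in $\Gamma\cap[-N,N]^k$ to obtain
$$\|\nu_x-\nu_{x'}\|\le CN^k\delta^\alpha+2\Pr\big[R\notin[-N,N]^k\big].$$
For bounded noise, fix a large $N$. Otherwise the last probability decays faster than every power of $N$, and we take $N=\lceil\delta^{-(\alpha-\alpha')/k}\rceil$. $\blacksquare$

Our lower bounds use a family of smooth staircases. Put $b=2^m$ and $I=[-4,7]$.

**Lemma 8.** *There are smooth functions $h_{i,n}:\mathbb R\to\mathbb R$, for $1\le i\le m$ and $n\ge0$, with the following properties. The constants do not depend on $n$.*

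(a) *$0<h_{i,n}'\le1$, with $h_{i,n}(v)=v$ for $v\le-4$ and $h_{i,n}(v)=v-2$ for $v\ge7$.*

(b) *$|h_{i,n+1}-h_{i,n}|\le8b^{-n}$, and $|h_{i,n}^{(t)}|\le C_t(n+2)^{4t}\,2^{n(t-m)_+}$ for all integers $t\ge1$.*

(c) *For every $\tau\in[0,1]$, the image of Lebesgue measure on $I^m$ under*
$$v\mapsto\sum_{i=1}^m\big((1-\tau)h_{i,n}(v_i)+\tau h_{i,n+1}(v_i)\big)$$
*has density at most $C$.*

(d) *The integral $\int_Ie(b^nh_{i,n}(v))\,dv$ is real and at least $1/2$.*

**Sketch of Proof (see Appendix B for the full proof).** Each staircase has $2^n$ nearly flat steps. The step chosen by the $i$th coordinate determines the $i$th bit of each of $n$ digits in base $b$. The sum therefore visits every point of a grid of mesh $b^{-n}$ equally often. Its density is bounded but oscillates at frequency $b^n$. $\square$

**Theorem 9.** *Let $R$ have independent coordinates with Schwartz densities, such as Gaussian or compactly supported smooth densities. Let $K=[0,1]$, $0<\theta\le1$ and $m\le s\le\infty$. There are an $(s,\theta)$-regular generator $T(x,r)=F(r)+x\mathbf e_d$ and a bounded continuous $f$ with the following properties.*

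(a) *If $s<\infty$, then $g_f$ is not Hölder of any order greater than $\theta(1-m/s)$ at any point of $(0,1)$. For integer $s$, the map $F$ is $s$ times continuously differentiable.*

(b) *If $s=\infty$, then $g_f$ is not Hölder of order $\theta$ at any point of $(0,1)$. In particular, it is nowhere differentiable there.*

**Proof.** We place rescaled staircases in regions of smaller and smaller noise probability.

*Step 1: one block.* Let $\sigma(v)=v_1+\dots+v_m$. Fix a smooth $\omega:\mathbb R^m\to[0,1]$ that equals $1$ on $I^m$, satisfies $|\nabla\omega|\le1/(4m)$, and is supported in the interior of a cube $V=[-\ell,\ell]^m$. Put
$$B_n(v)=\omega(v)\sum_{i=1}^m\big(h_{i,n}(v_i)-v_i\big),\qquad S_n=\sigma+B_n.$$
By Lemma 8(a), the sum in $B_n$ has absolute value at most $2m$.

Partition $V\setminus I^m$ into the sets $V_i=\{v\in V:v_1,\dots,v_{i-1}\in I,\ v_i\notin I\}$. On $V_i$ the function $h_{i,n}(v_i)-v_i$ is locally constant. Hence $\partial_iS_n\ge1/2$ and $|\partial_i^2S_n|\le C$ there. Changing variables in $v_i$ shows that $V_i$ contributes a bounded density to the image under $S_n$. Integrating by parts in $v_i$ gives $\int_{V_i}e(b^nS_n)=O(b^{-n})$. On $I^m$ we use Lemma 8(c) and (d). Altogether,
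$$(S_n)_*1_V\le C\lambda^1,\qquad\Big|\int_V\big(e(b^nS_n)-e(b^n\sigma)\big)\,dv\Big|\ge2^{-m}-Cb^{-n}. \tag{5}$$

*Step 2: the generator.* Let $\Phi_i$ be the distribution function of $R_i$. Put $\gamma=\theta/m$ and
$$Y_i(r)=\Phi_{d-1+i}(r_{d-1+i})^{1/\gamma},\qquad 1\le i\le m.$$
The vector $Y(R)$ has density $\varrho(y)=\gamma^m\prod_iy_i^{\gamma-1}$ on $(0,1)^m$. Fix $\Lambda\ge2(\ell+2)$ so large that
$$\int_V\Big|\prod_i(1+v_i/\Lambda)^{\gamma-1}-1\Big|\,dv\le2^{-m-2}. \tag{6}$$

Let $s_j=s$ if $s<\infty$, and $s_j=m+j$ otherwise. We choose integers $n_1<n_2<\cdots$ inductively. Every requirement below holds once $n_j$ is large enough in terms of $j$ and $n_1,\dots,n_{j-1}$. Put
$$M_j=2^{-\lceil n_j(s_j-m+1/j)\rceil},\qquad\xi_j=b^{n_j}/M_j.$$
We require $2\Lambda M_1<1$ and $M_{j+1}\le M_j/8$. With $\mathbf 1=(1,\dots,1)$, the boxes $U_j=M_j(\Lambda\mathbf 1+V)$ are then disjoint subsets of $(0,1)^m$. Define
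$$S(y)=\sigma(y)+\sum_{j\ge1}M_jB_{n_j}(y/M_j-\Lambda\mathbf 1),\qquad F(r)=\big(\Phi_1(r_1),\dots,\Phi_{d-1}(r_{d-1}),S(Y(r))\big).$$
Let $\mu$ be the law of $S(Y(R))$.

*Step 3: smoothness.* Each $\Phi_i$ is nonnegative and nondecreasing, with bounded derivatives of all orders. Applying (1) on the half-line to the left of a point gives $|\Phi_i^{(t)}|\le C_{t,\epsilon}\Phi_i^{1-\epsilon}$ for every integer $t\ge1$ and every $\epsilon\in(0,1)$. By the chain rule, $Y_i$ satisfies the same estimates where it is positive. These estimates also show that $Y_i$ is smooth across its zero set.

Let $\mathcal B_j=M_jB_{n_j}(Y/M_j-\Lambda\mathbf 1)$. On its support $Y_i\le2\Lambda M_j$, so each derivative of $Y_i/M_j$ is $O(M_j^{-\epsilon})$ there. The chain rule and Lemma 8(b) give
$$\|\mathcal B_j\|_{C^t}\le C_{t,\epsilon}\,M_j^{1-\epsilon}(n_j+2)^{4t+4}\,2^{n_j(t-m)}$$
for integers $t\ge m$. Interpolation between consecutive integers extends this to real $t\ge m$.

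Take $t=s_j$, and choose $\epsilon$ with $(1-\epsilon)(s_j-m+1/j)>s_j-m$. The bound then tends to zero as $n_j\to\infty$, so we may require $\|\mathcal B_j\|_{C^{s_j}}\le2^{-j}$. Thus $F$ has the stated smoothness.

*Step 4: the spread condition.* The $m$-fold convolution of $t_+^{\gamma-1}$ is a multiple of $t_+^{\theta-1}$. Hence $\sigma(Y(R))$ has density at most $Ct^{\theta-1}$. This bounds the part of $\mu$ that comes from outside the boxes.

By (5), the box $U_j$ contributes a density at most $CM_j^{\theta-1}$, supported in $[m\Lambda M_j/2,\,2m\Lambda M_j]$. These intervals are disjoint. So $F(R)$ has density at most $Cy_d^{\theta-1}$ on $[0,1]^{d-1}\times(0,\infty)$, and has no mass elsewhere. Splitting a set $E$ at $y_d=\lambda^d(E)$ gives $\Pr[F(R)\in E]\le C\lambda^d(E)^\theta$.

*Step 5: large Fourier coefficients.* Write
$$\hat\mu(\xi)=\int e(\xi\sigma)\varrho\,dy+\sum_{l\ge1}\Delta_l(\xi),\qquad\Delta_l(\xi)=\int_{U_l}\big(e(\xi S)-e(\xi\sigma)\big)\varrho\,dy.$$
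After rescaling $U_j$ to $V$, estimates (5) and (6) give, for large $n_j$,
$$|\Delta_j(\xi_j)|\ge\gamma^m\Lambda^{\theta-m}M_j^\theta\big(2^{-m-1}-Cb^{-n_j}\big)\ge3c_0M_j^\theta,$$
where $c_0>0$ does not depend on $j$.

The first integral is a product of $m$ factors. Each is $O(\xi^{-\gamma})$, as one sees by splitting at $1/\xi$ and integrating by parts. For fixed $l$ we have $\Delta_l(\xi)=O(1/\xi)$, because on each of $I^m,V_1,\dots,V_m$ one partial derivative of $S_{n_l}$ is bounded away from zero. The first integral and the terms with $l<j$ thus contribute at most
$$C_j\xi_j^{-\theta}=C_jb^{-n_j\theta}M_j^\theta,$$
where $C_j$ depends only on $n_1,\dots,n_{j-1}$. We require this to be at most $c_0M_j^\theta$.

Finally, $|\Delta_l|\le CM_l^\theta$. By making every ratio $M_{l+1}/M_l$ small, we ensure that the terms with $l>j$ also contribute at most $c_0M_j^\theta$. Therefore
$$|\hat\mu(\xi_j)|\ge c_0M_j^\theta. \tag{7}$$

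*Step 6: the task.* Let $f(y)=\sum_jj^{-2}\cos(2\pi\xi_jy_d)$. Then
$$g_f(x)=\sum_jj^{-2}\operatorname{Re}\big(\hat\mu(\xi_j)e(\xi_jx)\big),$$
and we use this formula on all of $\mathbb R$. We finish with the classical argument for lacunary series.

Suppose that $|g_f(x_0+t)-g_f(x_0)|\le C|t|^a$ for small $t$, and hence for all $t$. Take a Schwartz function $\zeta$ with $\hat\zeta$ supported in $(1/2,2)$ and $\hat\zeta(1)=1$. Integrating $g_f(x_0+t)-g_f(x_0)$ against $\xi_j\zeta(\xi_jt)$ isolates the frequency $\xi_j$. By (7),
$$j^{-2}M_j^\theta\le C\xi_j^{-a}.$$
If $s<\infty$, the left side is $\xi_j^{-\theta(1-m/s)+o(1)}$, so $a\le\theta(1-m/s)$. If $s=\infty$, then $a=\theta$ is impossible, since $j^{-2}M_j^\theta\xi_j^\theta=j^{-2}b^{n_j\theta}\to\infty$. $\blacksquare$

Taking noise supported in the unit cube shows that the exponent of Theorem 6 is also optimal.

Below Sard's exponent the staircases need no rescaling, so their oscillations keep a fixed amplitude.

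**Theorem 10.** *Let $K=[0,1]$ and let $R$ be uniform on $[0,1]^k$. There is a Lipschitz generator $T$, jointly of class $C^s$ for every $s<m$, whose conditional densities are uniformly bounded, but for which $x\mapsto\nu_x$ is discontinuous in total variation at $0$.*

**Proof.** After an affine change of variables, the noise $(u,v)$ is uniform on $[0,1]^{d-1}\times I^m$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi_n(x)=\chi(1/x-n-1)$ and $\chi_n(0)=1$. Then $|\chi_n^{(t)}|\le C_t(n+2)^{2t}$. Define
$$T(x,u,v)=\Big(u,\ x+\sum_{i=1}^mh_i(x,v_i)\Big),\qquad h_i(x,\cdot)=h_{i,0}+\sum_{n\ge0}\chi_n(x)\,(h_{i,n+1}-h_{i,n}).$$

By Lemma 8(b), the $n$th term has supremum at most $8b^{-n}$ and $C^m$ norm at most $C(n+2)^{4m}$. By (1), the series converges in $C^s$ for every $s<m$. It is Lipschitz in $x$ because $\sum_n(n+2)^2b^{-n}<\infty$.

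For $1/x\in[n+1,n+2]$ we have $h_i(x,\cdot)=(1-\tau)h_{i,n}+\tau h_{i,n+1}$, with $\tau=\chi_n(x)$. By Lemma 8(a) and (c), the maps $T_x$ are uniformly Lipschitz and the laws $\nu_x$ have uniformly bounded densities. Both bounds pass to the limit $x=0$.

On the interval $J_n=[\frac1{n+3/2},\frac1{n+1}]$ we have $\tau=0$. For $f_n(y)=\cos(2\pi b^ny_d)$, Lemma 8(d) gives
$$g_{f_n}(x)=A_n\cos(2\pi b^nx)\quad\text{on }J_n,\qquad A_n\ge22^{-m}. \tag{8}$$
The number of periods in $J_n$ is of order $b^n/n^2$, which tends to infinity. So there are $x_n,x_n'\to0$ with $\|\nu_{x_n}-\nu_{x_n'}\|\ge2\cdot22^{-m}$. $\blacksquare$

Composing with the Gaussian distribution function in each coordinate gives the same example for Gaussian noise.

This factorization is continuous-regular, so it refutes the total variation statement for such factorizations in Section 5 of Durvasula (2022). The neighborhood constructed in that proof depends on the test set. The continuity of each individual task can be proved directly. By the theorems of Lusin and Tietze, a bounded Borel $f$ agrees with a continuous $f'$ outside a set of Lebesgue measure $\epsilon$, with $\|f'\|_\infty\le\|f\|_\infty$. The task $g_{f'}$ is continuous because $T_x(R)$ is continuous in probability, and $|g_f-g_{f'}|\le2D\epsilon\|f\|_\infty$ on $K$.

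At Sard's exponent itself, classical results rule out such an example.

**Proposition 11.** *Suppose that $T$ and $D_rT$ are jointly continuous, each $T_x$ is $m$ times continuously differentiable, and each $\nu_x$ is absolutely continuous. Then $x\mapsto\nu_x$ is continuous in total variation, for any noise density.*

This is essentially a combination of Sard (1942) with Aleksandrova, Bogachev and Pilipenko (1999). We include a proof in Appendix C.

## 6. Applications

We begin with a statement about a single generator: a bound on the size of its density forces that density to be fractionally smooth.

**Corollary 12.** *Let the noise be smooth, let $[F]_s<\infty$ with $s>m$, and let $F(R)$ have a density $w\in L^q(\mathbb R^d)$ with $1<q\le\infty$. For every $0<\alpha'<(1-1/q)(1-m/s)$,*
$$\int|w(y+z)-w(y)|\,dy\le C|z|^{\alpha'},\qquad\big|\mathrm E\,e(\langle\xi,F(R)\rangle)\big|\le C|\xi|^{-\alpha'}.$$
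*The endpoint is allowed for bounded noise.*

**Proof.** Apply the proof of Theorem 7 to $F$ and $F+z$. For the second estimate, note that translation by $z=\xi/(2|\xi|^2)$ reverses the sign of the Fourier transform at $\xi$. $\blacksquare$

This restores the total variation statement for every continuous-regular factorization with smooth noise and $\sup_x[T_x]_s<\infty$ for some $s>m$. No Lipschitz dependence on $x$ is needed. Indeed, convolving both laws with the uniform distribution on a ball of radius $t$ gives
$$\|\nu_x-\nu_{x_0}\|\le Ct^{\alpha'}+C\,\mathrm E\min\big(1,|T_x(R)-T_{x_0}(R)|/t\big).$$
We let $x\to x_0$ and then $t\to0$.

**One Network for All Tasks.** Continuity provides a separate network for each derived task. Sard's exponent determines when a single architecture is guaranteed to serve all of them.

**Corollary 13.**

(a) *In the setting of Theorem 7, for every $\varepsilon\in(0,1)$ there is a ReLU network with $O(\varepsilon^{-p/\alpha'})$ weights that approximates every $g_f$ with $|f|\le1$ uniformly within $\varepsilon$, with only its output weights depending on $f$.*

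(b) *For the process of Theorem 10, no fixed finite architecture with ReLU, sigmoid or tanh activations approximates every $g_f$ with $|f|\le1$ with uniform error less than $22^{-m}$, even if all its weights may depend on $f$.*

**Proof.** (a) We use the standard ReLU interpolation on a grid; see Yarotsky (2018). The function
$$\phi(z)=\big(1-\max(0,z_1,\dots,z_p)+\min(0,z_1,\dots,z_p)\big)_+$$
is computed by a ReLU network whose size depends only on $p$. It equals the length of $\{t\in[0,1):z+t\mathbf 1\in[0,1)^p\}$. Hence it is supported in $[-1,1]^p$ and its integer translates sum to $1$. By Theorem 7,
$$\sum_{a\in\{0,\dots,N\}^p}g_f(a/N)\,\phi(Nx-a)$$
is within $CN^{-\alpha'}$ of $g_f(x)$. Take $N$ of order $\varepsilon^{-1/\alpha'}$.

(b) The functions computed by a fixed architecture form a definable family. By Theorem 3(b), they have a bounded number of sign changes. By (8), the number of sign changes needed to approximate $g_{f_n}$ tends to infinity. $\blacksquare$

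## 7. Conclusion

Under a bound on the conditional densities, $s$ derivatives of the generator give the derived tasks the Hölder exponent $1-(k-d+1)/s$, and in general no more. Each additional noise dimension lowers the exponent by $1/s$. Once the exponent would be negative, the tasks remain continuous but need have no common modulus of continuity.

Two questions remain open. First, Theorem 9 uses regions where the noise density is small. For uniform noise on a cube, our results locate the threshold for equicontinuity and give the exponent $1-m/s$ above it, but we have not determined the best exponent. For $k=d$, for instance, the density bound then forces the Jacobian determinant away from zero. Second, Theorem 6 uses $\theta(s-m)$ derivatives of the noise density. A rougher Hölder density can be handled by lowering $s$, but we do not know the optimal joint dependence on the two smoothness parameters.

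## Appendix A. Proof of Lemma 4

Let $\nu=P_*(\psi_+1_Q)$ and $\nu'=P'_*(\psi_+1_Q)$. Write $B(y,t)$ for the closed ball, and define
$$\mathcal H=\{y:\nu(B(y,t))>\nu'(B(y,t))\text{ for all sufficiently small }t>0\},\qquad\Sigma=\partial\mathcal H.$$
The number $\nu(B(y,t))$ is the volume of the bounded semialgebraic set
$$\{(r,z):r\in Q,\ |P(r)-y|\le t,\ 0\le z\le\psi(r)\}.$$
By Theorem 3(a), it is a definable function of $y$, $t$, the cube and the coefficients of the polynomials. The same is true for $\nu'$. Hence $\mathcal H$ and $\Sigma$ belong to definable families that depend only on $k,d,N$. By Theorem 3(b), $\Sigma$ is null, and its intersection with any affine subspace has at most $C(k,d,N)$ connected components.

*Proof of (2).* Let $u=d\nu/d(\nu+\nu')$. By the Besicovitch differentiation theorem,
$$\{u>1/2\}\subset\mathcal H\subset\{u\ge1/2\}$$
up to $(\nu+\nu')$-null sets. The two measures have equal mass, so
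$$\|\nu-\nu'\|=2\big(\nu(\mathcal H)-\nu'(\mathcal H)\big)\le2\int_Q\psi_+\,1\{P\in\mathcal H,\ P'\notin\mathcal H\}\,dr.$$
A segment from a point of $\mathcal H$ to a point outside $\mathcal H$ meets $\Sigma$. This gives (2).

*Proof of (3).* This is a standard covering bound (Yomdin and Comte, 2004), and we give the argument. The cases $\delta=0$ and $\delta\ge\ell$ are immediate. Otherwise, take a cubical grid of mesh $\delta$. Since $\Sigma$ is null, we may translate the grid so that no vertex lies in $\Sigma$.

For each closed grid cube that meets $\Sigma\cap2B$, choose a face of least dimension that meets $\Sigma$, allowing the cube itself. Its dimension $j$ is at least $1$, and $\Sigma$ misses its relative boundary. Its relative interior therefore contains a whole component of the intersection of $\Sigma$ with its affine span.

Each $j$-dimensional grid plane thus contains at most $C$ chosen faces of dimension $j$. At most $C(\ell/\delta)^{d-j}$ such planes are involved, and each face belongs to at most $2^d$ cubes. So at most $C(\ell/\delta)^{d-1}$ cubes meet $\Sigma\cap2B$. Their $\delta$-neighborhoods cover the set in (3), and each has volume at most $C\delta^d$. $\blacksquare$

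## Appendix B. Proof of Lemma 8

Let $\kappa_{i,l}$ be the uniform probability measure on the $2^l$ points
$$Z_{i,l}=\Big\{2^{i-1}\sum_{j=1}^l\epsilon_jb^{-j}:\epsilon_j\in\{0,1\}\Big\}\subset[0,1)\cap b^{-l}\mathbb Z.$$
We use two properties of these measures.

- By uniqueness of binary expansions, $\kappa_{1,l}*\dots*\kappa_{m,l}$ is uniform on $[0,1)\cap b^{-l}\mathbb Z$.
- For $l'\ge l$, the measure $\kappa_{i,l'}$ is the convolution of $\kappa_{i,l}$ with a probability measure on $[0,b^{-l}]$.

Fix a smooth even probability density $\eta$ that is positive exactly on $(-4,4)$, with $\hat\eta\ge0$ and $\hat\eta(1)\ge1/2$. For example, take the self-convolution of a smooth even density that is positive exactly on $(-2,2)$ and has most of its mass near $0$. Let $\eta_l(y)=b^l\eta(b^ly)$.

We omit the index $i$ when it is fixed. Put $\pi_l=\kappa_l*\eta_l$ and $a_l=\frac1{(l+1)(l+2)}$, and define
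$$w_n=1+\sum_{l<n}a_l\pi_l+\Big(1+\frac1{n+1}\Big)\pi_n,\qquad H_n(y)=y+\int_{-\infty}^y(w_n-1),\qquad h_n=H_n^{-1}.$$
The function $w_n-1$ is nonnegative, has integral $2$, and is supported in $[-4,5]$. This proves (a). The image of Lebesgue measure on $I$ under $h_n$ has density $w_n1_{[-4,5]}$. At most nine of the bumps in $\pi_l$ overlap at any point, so
$$|\pi_l^{(t)}|\le C_t(b/2)^lb^{tl},\qquad t\ge0. \tag{9}$$

*Proof of (b).* We have $w_{n+1}-w_n=(1+\frac1{n+2})(\pi_{n+1}-\pi_n)$. Both $\pi_n$ and $\pi_{n+1}$ are convolutions of $\kappa_n$ with probability densities supported in $[-4b^{-n},4b^{-n}]$. Consequently,
$$H_{n+1}=H_n\quad\text{outside }\ O_n=Z_n+(-4b^{-n},4b^{-n}), \tag{10}$$
and $H_n(y-8b^{-n})\le H_{n+1}(y)\le H_n(y+8b^{-n})$ for all $y$. The latter inequalities give $|h_{n+1}-h_n|\le8b^{-n}$.

To bound the derivatives, fix $y$. Let $l\le n$ be the largest index with $\operatorname{dist}(y,Z_l)\le3b^{-l}$, and take $l=0$ if there is none. Then
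$$w_n(y)\ge c(n+2)^{-2}(b/2)^l.$$
If $l+2\le l'\le n$, then
$$\operatorname{dist}(y,Z_{l'})\ge\operatorname{dist}(y,Z_{l+1})-b^{-l-1}>2b^{-l-1}\ge4b^{-l'},$$
so $\pi_{l'}$ vanishes near $y$. By (9), $|w_n^{(t)}(y)|\le C_t(b/2)^lb^{tl}$.

Differentiating $h_n'=1/(w_n\circ h_n)$ expresses $h_n^{(t)}(H_n(y))$ as a fixed linear combination of terms
$$\frac{w_n^{(t_1)}(y)\cdots w_n^{(t_j)}(y)}{w_n(y)^{t+j}},\qquad 0\le j\le t-1,\quad t_1+\dots+t_j=t-1.$$
Each is bounded by
$$C_t(n+2)^{4t}\,b^{(t-1)l}(b/2)^{-tl}=C_t(n+2)^{4t}\,2^{l(t-m)}.$$
Since $0\le l\le n$, this proves (b).

*Proof of (c).* Let $h=(1-\tau)h_n+\tau h_{n+1}$. By (10), $h=h_n$ outside $H_n(O_n)$. For each component $(y_1,y_2)$ of $O_n$, both $h_n$ and $h_{n+1}$ map $(H_n(y_1),H_n(y_2))$ onto that component, and so does $h$. By (9), $h'\ge c(2/b)^n$. The image of Lebesgue measure on $I$ under $h$ therefore has density at most
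$$w_n1_{[-4,5]}+C(b/2)^n1_{O_n}\le C\Big(1_{[-4,5]}+\sum_{l<n}a_l\,\kappa_{i,l}*\bar\eta_l+\kappa_{i,n}*\bar\eta_n\Big),$$
where $\bar\eta_l=b^l1_{[-4b^{-l},4b^{-l}]}$ has integral $8$.

Convolve these bounds over $i=1,\dots,m$ and expand. The coefficients have a bounded sum, so it suffices to bound each resulting convolution. One that contains $1_{[-4,5]}$ is at most $9^{m-1}$. Any other involves levels $l_1,\dots,l_m$. With $l=\min_il_i$, it is the convolution of the function
$$\kappa_{1,l}*\dots*\kappa_{m,l}*\bar\eta_l\le9$$
with a measure of mass $8^{m-1}$. This proves (c).

*Proof of (d).* The integral equals $\int_{-4}^5e(b^ny)w_n(y)\,dy$. The constant term of $w_n$ contributes zero. For $l\le n$ we have $Z_l\subset b^{-n}\mathbb Z$, so $\hat\pi_l(b^n)=\hat\eta(b^{n-l})\ge0$. The term $l=n$ contributes at least $\hat\eta(1)\ge1/2$. $\blacksquare$

## Appendix C. Proof of Proposition 11

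Fix $x_0$. By Sard's theorem, the critical values of $T_{x_0}$ form a null set. Since $\nu_{x_0}$ is absolutely continuous, $\varphi$ vanishes almost everywhere on the critical set.

Near each regular point in the interior of $\Gamma$, append $k-d$ coordinates of $r$ to $T_x$ so that the resulting map $\tilde T_x$ into $\mathbb R^k$ has an invertible derivative at that point when $x=x_0$. On a small ball, $\tilde T_x$ is then a $C^1$ diffeomorphism onto its image for all $x$ near $x_0$. It converges to $\tilde T_{x_0}$ in $C^1$ as $x\to x_0$.

If $\psi$ is continuous and compactly supported in that ball, the change of variables formula gives $\|(\tilde T_x)_*\psi-(\tilde T_{x_0})_*\psi\|\to0$. Projecting to $\mathbb R^d$ gives the same for $T_x$. By a partition of unity, $\varphi$ is an $L^1$ limit of finite sums of such functions $\psi$. Taking images does not increase the total variation norm, so $\|\nu_x-\nu_{x_0}\|\to0$. $\blacksquare$
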